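# A SHORT PROOF THAT POLYA TREES CAN CONCENTRATE ABOUT ANY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Lavine (1992) proved that a Polya tree on the real line can be chosen to have any prescribed mean and to lie uniformly close to that mean with high probability. A short proof is given, based on one identity for the mass moved at each level of the tree. The identity constructs the random measure and bounds its total variation distance from the mean at the same time. Atoms and gaps in the mean need no separate argument, and any generating tree of partitions may be used.

*Key words and phrases.* Polya trees, prior concentration, total variation.

## 1. Introduction

A Polya tree [Ferguson (1974) and Mauldin, Sudderth and Williams (1992)] builds a random probability measure $\mathscr P$ by repeatedly dividing mass in independent Beta proportions. To express confidence in a guess $Q$, one wants a tree that has mean $Q$ and seldom strays far from it. Theorem 5 of Lavine (1992) says that this is possible for every $Q$ on $\mathbb R$, in the uniform distance between distribution functions. We give a short proof of that theorem, with total variation in place of the uniform distance.

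Write $E^m=\{0,1\}^m$, and let $E^*$ be the set of all finite binary words, including the empty word $\varnothing$. A *generating tree* on a measurable space $\Omega$ is a family $\Pi=\{B_\varepsilon:\varepsilon\in E^*\}$ that generates the $\sigma$-field, in which $B_\varnothing=\Omega$ and each cell $B_\varepsilon$ is the disjoint union of $B_{\varepsilon0}$ and $B_{\varepsilon1}$. On $\mathbb R$, the dyadic quantile intervals of any continuous, strictly increasing distribution function form such a tree, called its *canonical tree*.

**DEFINITION 1.** Given nonnegative numbers $\mathscr A=\{\alpha_\varepsilon\}$, take independent variables $Y_\varepsilon\sim\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$, $\varepsilon\in E^*$, and put

$$
W_\varnothing=1,\qquad W_{\varepsilon0}=W_\varepsilon Y_\varepsilon,\qquad W_{\varepsilon1}=W_\varepsilon(1-Y_\varepsilon).\tag{1}
$$

A random probability measure $\mathscr P$ with $\mathscr P(B_\varepsilon)=W_\varepsilon$ almost surely for all $\varepsilon$ is a *Polya tree*, written $\mathscr P\sim\mathrm{PT}(\Pi,\mathscr A)$.

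As in Lavine (1992), one Beta parameter may vanish: for $b>0$, $\mathrm{Beta}(0,b)$ and $\mathrm{Beta}(b,0)$ are the point masses at 0 and 1. The weights (1) do not always extend to a countably additive measure, so the existence of $\mathscr P$ is part of what must be proved.

Three routes to concentration are already available.

1. Lavine (1992) controls the distribution function at all dyadic quantiles through an infinite product of conditional probabilities, with a union bound in each factor. Two further constructions deal with gaps and with atoms.

2. One can take a Dirichlet process of large precision, as Dalal and Hall (1980) do for the weak topology. This uses the existence of that process and its representation as a Polya tree [Ferguson (1973, 1974)], followed by a passage from pointwise to uniform closeness. The last step can be made by a Glivenko–Cantelli grid argument or, for continuous $Q$, by comparison with the Cramér–von Mises distance [Al Labadi and Zarepour (2011)]. The resulting measures are discrete, so they are never close to a continuous $Q$ in total variation.

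3. One can work with densities. The step densities of a tree form a martingale, which can be controlled through its second moments; see Kraft (1964), Métivier (1971) and Ghosal and van der Vaart [(2017), Chapter 3]. Lavine (1994) obtains concentration about a prescribed density. Watson, Nieto-Barajas and Holmes (2014) compute expected Kullback–Leibler divergences for canonical trees.

Our proof is closest to the third route. It borrows the step densities from that work, and it uses the standard way of centring a tree. Convergence of truncated trees in total variation also appears in Wong and Ma (2010), where it comes from random stopping. Concentration in total variation can itself be obtained from the second-moment method, so what we offer is the proof. It needs no martingale theory, no grid or union bound, no division into types of $Q$, and no earlier result about random measures. Beyond routine measure theory, it uses the Beta mean and variance, completeness of $L^1$, and Markov's inequality.

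## 2. Theory

We first choose the parameters and then prove the theorem. In this section $Q$ is any probability measure on a space $\Omega$ with a generating tree $\Pi$, and $\|h\|=\int|h|\,dQ$.

### 2.1. *Centring the tree*

Let $q_\varepsilon=Q(B_{\varepsilon0})/Q(B_\varepsilon)$, with $q_\varepsilon=1/2$ if $Q(B_\varepsilon)=0$. Given positive numbers $c_0,c_1,\ldots$, set

$$
\alpha_{\varepsilon0}=c_mq_\varepsilon,\qquad \alpha_{\varepsilon1}=c_m(1-q_\varepsilon),\qquad \varepsilon\in E^m.\tag{2}
$$

Then $Y_\varepsilon$ has mean $q_\varepsilon$ and variance $q_\varepsilon(1-q_\varepsilon)/(c_m+1)\le 1/(4c_m)$, so

$$
\mathrm E|Y_\varepsilon-q_\varepsilon|\le \tfrac12c_m^{-1/2}.\tag{3}
$$

Since $W_\varepsilon$ is independent of $Y_\varepsilon$, induction in (1) gives

$$
\mathrm E[W_\varepsilon]=Q(B_\varepsilon).\tag{4}
$$

In particular, after discarding a null event, $W_\varepsilon=0$ whenever $Q(B_\varepsilon)=0$.

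### 2.2. *Concentration about the mean*

Start from $Q$ and replace the proportions $q_\varepsilon$ by $Y_\varepsilon$, one level at a time. The replacement at $\varepsilon$ moves mass $W_\varepsilon|Y_\varepsilon-q_\varepsilon|$ from one part of $B_\varepsilon$ to the other. The proof adds up these amounts.

**THEOREM 1.** *Let $\mathscr A$ be given by (2), and suppose that $s=\sum_{m\ge0}c_m^{-1/2}<\infty$. Then $\mathscr P\sim\mathrm{PT}(\Pi,\mathscr A)$ exists, has mean $Q$, and has a density $f$ with respect to $Q$ such that $\mathrm E\|f-1\|\le s$.*

PROOF. Let $f_m$ equal $W_\varepsilon/Q(B_\varepsilon)$ on $B_\varepsilon$ for each $\varepsilon\in E^m$, with $0/0=0$. Then $f_0=1$ and, because $W_{\varepsilon0}+W_{\varepsilon1}=W_\varepsilon$,

$$
\int_{B_\varepsilon}f_n\,dQ=W_\varepsilon,\qquad \varepsilon\in E^m,\ n\ge m.\tag{5}
$$

For $\varepsilon\in E^m$, the difference $f_{m+1}-f_m$ is constant on $B_{\varepsilon0}$, where its integral is $W_\varepsilon Y_\varepsilon-W_\varepsilon q_\varepsilon$. It is also constant on $B_{\varepsilon1}$, where its integral is the negative of this. Hence

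$$
\|f_{m+1}-f_m\|=2\sum_{\varepsilon\in E^m}W_\varepsilon\,|Y_\varepsilon-q_\varepsilon|.\tag{6}
$$

By independence, (3) and (4), the right side has expectation at most $c_m^{-1/2}$. Thus $S=\sum_m\|f_{m+1}-f_m\|$ has $\mathrm E[S]\le s$. So, almost surely, $S$ is finite and $f_m$ converges in $L^1(Q)$ to some $f\ge0$ with $\|f-1\|\le S$.

Define $\mathscr P(A)=\int_Af\,dQ=\lim_n\int_Af_n\,dQ$. By (5), $\mathscr P(B_\varepsilon)=W_\varepsilon$ for all $\varepsilon$, including $\mathscr P(\Omega)=1$. Therefore $\mathscr P$ is a random probability measure with law $\mathrm{PT}(\Pi,\mathscr A)$. By (4), the measures $\mathrm E[\mathscr P]$ and $Q$ agree on the cells. These, with the empty set, form a generating $\pi$-system, so $\mathrm E[\mathscr P]=Q$. □

Lavine's theorem follows, with the partitions left free.

**THEOREM 2** [cf. Lavine (1992), Theorem 5]. *Let $Q$ be any probability measure on $\mathbb R$, with distribution function $G$, and let $\Pi$ be any generating tree. Given $\delta>0$ and $\eta\in(0,1)$, there is a Polya tree $\mathscr P$ on $\Pi$ with mean $Q$ whose distribution function $F$ satisfies*

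$$
\Pr\Big[\sup_\theta|F(\theta)-G(\theta)|<\delta\Big]\ \ge\ \Pr\Big[\sup_{A\ \mathrm{Borel}}|\mathscr P(A)-Q(A)|<\delta\Big]\ >\ \eta .
$$

PROOF. Choose $0<s<\delta(1-\eta)$ and apply Theorem 1 with $c_m=4^{m+1}/s^2$. Every Borel set $A$ has $|\mathscr P(A)-Q(A)|\le\|f-1\|$, and Markov's inequality gives $\Pr[\|f-1\|\ge\delta]\le s/\delta<1-\eta$. □

## 3. Examples

The proof is now complete. This section relates it to the trees used in practice.

### 3.1. *Choice of partitions*

Suppose that $G$ is continuous and strictly increasing and that $\Pi$ is its canonical tree. Then every $q_\varepsilon$ is $1/2$, and (2) becomes $\alpha_{\varepsilon0}=\alpha_{\varepsilon1}=c_m/2$. This is the form of tree that Lavine constructs in that case.

If $G$ has jumps or flat stretches, one may use the canonical tree of the standard normal distribution, or any other generating tree. The irregularities of $G$ enter only through the numbers $q_\varepsilon$. The precisions $c_m$ in Theorem 2 depend on $\delta$ and $\eta$ alone.

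### 3.2. *Slowly growing parameters*

The summability condition in Theorem 1 costs nothing in Theorem 2, where the parameters are ours to choose. It does exclude constant parameters and the common choice $c_m\asymp m^2$. For canonical trees and the uniform distance these can be handled in the same way, because the sum in (6) becomes a maximum.

**THEOREM 3.** *Let $\Omega$ be an open interval on which $G$ increases continuously and strictly from 0 to 1, and let $\Pi$ be the canonical tree of $G$. If $\alpha_{\varepsilon0}=\alpha_{\varepsilon1}\ge a\ge1$ for all $\varepsilon$, then $\mathscr P\sim\mathrm{PT}(\Pi,\mathscr A)$ exists, and its distribution function $F$ has mean $G$ and satisfies*

$$
\mathrm E\sup_\theta|F(\theta)-G(\theta)|\le 2/\sqrt a .
$$

PROOF. Each $Y_\varepsilon$ has mean $q_\varepsilon=1/2$, so (4) and (5) still hold. Its variance $1/(8\alpha_{\varepsilon0}+4)$ is at most $1/(8a)$ and at most $1/12$. The second bound gives $\mathrm E[Y_\varepsilon^2+(1-Y_\varepsilon)^2]\le2/3$, and hence $\sum_{\varepsilon\in E^m}\mathrm E[W_\varepsilon^2]\le(2/3)^m$.

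Let $F_m$ be the distribution function of $f_m\,dG$, so that $F_0=G$. For $\varepsilon\in E^m$, the difference $F_{m+1}-F_m$ vanishes at both ends of $B_\varepsilon$ and is monotone on each of $B_{\varepsilon0}$ and $B_{\varepsilon1}$. At their common endpoint its absolute value is $W_\varepsilon|Y_\varepsilon-\frac12|$. Therefore

$$
\begin{aligned}
\mathrm E\sup|F_{m+1}-F_m|&=\mathrm E\max_{\varepsilon\in E^m}W_\varepsilon|Y_\varepsilon-\tfrac12|\\
&\le\Big(\sum_{\varepsilon\in E^m}\mathrm E[W_\varepsilon^2]\operatorname{var}Y_\varepsilon\Big)^{1/2}\le\frac{(2/3)^{m/2}}{\sqrt{8a}}.
\end{aligned}
$$

These bounds sum to $(3+\sqrt6)/\sqrt{8a}<2/\sqrt a$. So $F_m$ almost surely converges uniformly to a continuous distribution function $F$, which obeys the stated inequality. By (5), $F$ gives mass $W_\varepsilon$ to each interval $B_\varepsilon$, and (4) identifies the mean as before. □

For instance, one of the pressure vessel models in Lavine [(1992), Section 3.3] is a mixture of canonical trees with every parameter equal to $10^6$. For each tree in that mixture, the expected uniform distance from its exponential centre is at most $0.002$.
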